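# Minimax risk over $l_p$-balls by clipping and leaving one out

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short, self-contained proof of the theorem of Donoho and Johnstone on the asymptotic minimax $l_q$-risk for a Gaussian mean in an $l_p$-ball. It covers all $0<p\le\infty$ and $1\le q<\infty$ under the original hypotheses, and includes the assertions about optimal estimators and least favorable priors. Two elementary inequalities do most of the work. One leaves out a co-ordinate, and so bounds the minimax risk below by a univariate Bayes risk with no additive remainder. The other bounds the cost of keeping an estimate within a fixed distance of the data.

*Mathematics Subject Classification:* 62C20, 62F12, 62G20

## 1 Introduction

Let $y\sim N_n(\theta,\sigma^2I)$, where $\theta$ lies in the ball $\Theta=\{\theta:\|\theta\|_p\le r\}$, and consider the minimax risk over all estimators,
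$$R_N^*=\inf_{\hat\theta}\sup_{\theta\in\Theta}E_\theta\sum_{i=1}^n|\hat\theta_i-\theta_i|^q. \tag{1}$$
Both $\sigma$ and $r$ may depend on $n$. Pinsker (1980) showed that linear estimators are asymptotically minimax when $p=q=2$. Donoho and Johnstone (1994a), cited below as DJ, evaluated $R_N^*$ for general $p$ and $q$, and found that linear estimators can be arbitrarily inefficient when $p<q$. This paper gives a simpler proof of their evaluation.

### *An example with $l_2$ error*

Take $p<q=2$, $r=1$ and $\sigma^2=1/n$. The minimax risk $R_L^*$ among linear estimators stays bounded away from zero. In contrast,
$$R_N^*\sim\big((2-p)\,n^{-1}\log n\big)^{1-p/2},$$
and this is attained by applying a soft threshold $\delta_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$ to each co-ordinate.

### *The general theorem for $l_q$ error*

The answer is expressed through a univariate problem. Let $\xi$ have law $F$, and let $Z$ be an independent standard normal variable, with density $\phi$ and distribution function $\Phi$. Write $|F|_p$ for the $L_p$ (quasi-)norm of $\xi$, and put $\mathscr F_p(\eta)=\{F:|F|_p\le\eta\}$. For a rule $d:\mathbb R\to\mathbb R$, define
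$$B(d,F)=E|d(\xi+Z)-\xi|^q,\qquad \rho(F)=\inf_dB(d,F),\qquad \rho_{p,q}(\eta)=\sup_{F\in\mathscr F_p(\eta)}\rho(F). \tag{2}$$

A Bayes rule for $F$ is denoted by $d_F$. A prior attaining the supremum is *least favorable*. Priors $F_n\in\mathscr F_p(\eta_n)$ are *asymptotically least favorable* if $\rho(F_n)\sim\rho_{p,q}(\eta_n)$. An estimator is *asymptotically minimax* if its maximum risk over $\Theta$ is $\sim R_N^*$. Finally, let $c_q=E|Z|^q$, let $\nu_\mu$ be the unit mass at $\mu$, and put
$$F_{\varepsilon,\mu}=(1-\varepsilon)\nu_0+\varepsilon(\nu_\mu+\nu_{-\mu})/2 .$$

**Theorem 1** (DJ, Theorem 5). *Let $0<p\le\infty$, $1\le q<\infty$ and $\eta_n=n^{-1/p}r/\sigma$. Assume either* (i) *$p\ge q$, or* (ii) *$p<q$ and $(\sigma/r)^2\log\{n(\sigma/r)^p\}\to0$. Then, as $n\to\infty$,*
$$R_N^*\sim n\sigma^q\rho_{p,q}(\eta_n). \tag{3}$$
*In each of the following cases, $\hat\theta_i=\sigma d(y_i/\sigma)$ is asymptotically minimax for the rule $d$ shown.*

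**1.** *If $\eta_n\to\infty$, then $R_N^*\sim n\sigma^qc_q$, and $d(x)=x$.*

**2.** *If $\eta_n\to\eta\in(0,\infty)$, then $R_N^*\sim n\sigma^q\rho_{p,q}(\eta)$, and $d=d_F$, where $F$ is least favorable in $\mathscr F_p(\eta)$.*

**3a.** *If $\eta_n\to0$ and $p\ge q$, then $R_N^*\sim n\sigma^q\eta_n^q$, and $d=0$. The priors $(\nu_{\eta_n}+\nu_{-\eta_n})/2$ are asymptotically least favorable.*

**3b.** *If $\eta_n\to0$ and $p<q$, put $\lambda_n=(2\log\eta_n^{-p})^{1/2}$. Then*
$$R_N^*\sim n\sigma^q\eta_n^p\lambda_n^{q-p}=r^q(\sigma\lambda_n/r)^{q-p}, \tag{4}$$
*and $d=\delta_{\lambda_n}$. Whenever $a_n\to\infty$ and $a_n=o(\lambda_n)$, the equations*
$$\varepsilon\mu^p=\eta_n^p,\qquad \phi(a_n+\mu)=\varepsilon\phi(a_n) \tag{5}$$
*have, for large $n$, a solution with $\mu\sim(2\log\varepsilon^{-1})^{1/2}$, and the corresponding priors $F_{\varepsilon,\mu}$ are asymptotically least favorable.*

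The last expression in (4) corrects a misprint in the second line of DJ's display (10). The failure of linear estimators follows quickly from the theorem.

**Corollary 2** (DJ). *In Case 3b of Theorem 1, $R_L^*/R_N^*\to\infty$.*

### *Remarks on earlier work*

1\. *The lower bound.* DJ condition an i.i.d. prior on $\Theta$. They must then bound the loss that the resulting Bayes estimator incurs outside $\Theta$. This takes separate estimates in the dense and sparse cases, and a posterior moment inequality. The conditioning method is also the one developed in Johnstone (2019), and the same remainder appears in Ndaoud (2018, Theorem 1), who follows Butucea et al. (2018).

Proposition 7 below has no such remainder. Revealing all co-ordinates but one is an old device, familiar from Assouad (1983) and used in Ndaoud's Lemma 2. The additional step here is to replace membership of $\Theta$ by a smaller event that the revealed co-ordinates determine. I have not seen that step used for this problem.

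2\. *The upper bound.* DJ bound the threshold risk by passing to extreme priors and locating the maximum of a weighted risk function. The calculus for this, their Lemma 14, is omitted from their paper. Here it is replaced by the pointwise Lemma 5, which also gives continuity of the Bayes risk.

The clipping operation in that lemma is the limited translation of Efron and Morris (1971). For $q=2$, the resulting threshold bound is close to the oracle inequality of Donoho and Johnstone (1994b), and weak continuity of the Bayes risk is in Wu and Verdú (2012).

3\. *What is retained.* The comparison with a univariate problem, the choice of priors, and the slight shrinking of a prior so that its samples fall in $\Theta$ all come from DJ. Their calculations of Bayes rules for discrete priors are replaced by two point testing bounds of a standard kind. Their appeal to a minimax theorem is replaced by a classical perturbation of the least favorable prior, in the spirit of Huber (1964). Only textbook probability is assumed.

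4\. *Related results.* Johnstone (2019) treats squared error. Zhang (2012) extends the sharp asymptotics to balls too small for (ii). Aolaritei et al. (2025) give non-asymptotic rates, up to constants, for $q=2$. My account of Johnstone's monograph is from memory, and I have not been able to consult Zhang's proofs. DJ's separate results on hard thresholds and on the exact linear risk are not treated here.

### *Plan of the paper*

Section 2 proves $R_N^*\le n\sigma^q\rho_{p,q}(\eta_n)$. Sections 3 and 4 give univariate upper and lower bounds for small $\eta$. Section 5 proves the leave-one-out inequality and completes Theorem 1. Section 6 proves Corollary 2, and the Appendix verifies two regularity facts.

Dividing $y$, $\theta$ and $r$ by $\sigma$ divides all risks by $\sigma^q$. **From now on $\sigma=1$.**

## 2 The Bayes-minimax upper bound

Put $\bar B(d,\eta)=\sup\{B(d,F):F\in\mathscr F_p(\eta)\}$. If $\theta\in\Theta$, the empirical distribution $F_\theta$ of its co-ordinates lies in $\mathscr F_p(\eta_n)$. Hence
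$$E_\theta\sum_i|d(y_i)-\theta_i|^q=nB(d,F_\theta)\le n\bar B(d,\eta_n). \tag{6}$$

**Proposition 3** *For $0<\eta<\infty$, a least favorable $F\in\mathscr F_p(\eta)$ exists, and every such $F$ satisfies $\bar B(d_F,\eta)=\rho_{p,q}(\eta)$.*

*Proof.* The set $\mathscr F_p(\eta)$ is tight and weakly closed, hence compact. Since $\rho$ is weakly continuous (Sect. 7.1), a maximizer $F$ exists. Note that $\rho(F)\le c_q<\infty$. Write
$$B(d,F)=\int L_F(x,d(x))\,dx,\qquad L_F(x,u)=\int|u-\mu|^q\phi(x-\mu)\,F(d\mu).$$
For any prior, $L_F(x,\cdot)$ is finite and convex, and tends to infinity at $\pm\infty$. For almost every $x$ its minimizer is unique (Sect. 7.2), and so equals $d_F(x)$.

Given $G\in\mathscr F_p(\eta)$ and $0<s<1$, let $F_s=(1-s)F+sG\in\mathscr F_p(\eta)$. Let $d_s(x)$ be the least minimizer of $L_{F_s}(x,\cdot)$. Then
$$(1-s)\rho(F)+sB(d_s,G)\le B(d_s,F_s)=\rho(F_s)\le\rho(F),$$
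so $B(d_s,G)\le\rho(F)$. Moreover, as $s\to0$,
$$(1-s)L_F(x,d_s(x))\le L_{F_s}(x,d_s(x))\le L_{F_s}(x,d_F(x))\to L_F(x,d_F(x)).$$
By uniqueness of the minimizer, $d_s(x)\to d_F(x)$ almost everywhere. Fatou's lemma now gives $B(d_F,G)\le\rho(F)$, and equality holds for $G=F$. ∎

Combining Proposition 3 with (6), we have, for every rule $d$,
$$R_N^*/n\le\rho_{p,q}(\eta_n)\le\bar B(d,\eta_n). \tag{7}$$

## 3 Threshold rules by clipping

**Proposition 4** *Let $p<q$, $0<\eta<1$ and $\lambda=(2\log\eta^{-p})^{1/2}$. Then*
$$\bar B(\delta_\lambda,\eta)\le\eta^p\{E(\lambda+|Z|)^{q-p}+c_q\}, \tag{8}$$
*and the right side is $\sim\eta^p\lambda^{q-p}$ as $\eta\to0$.*

For a rule $d$ and $t>0$, define the *clipped* rule $d^{[t]}$ by taking $d^{[t]}(x)$ to be the point of $[x-t,x+t]$ nearest to $d(x)$. Clipping the zero rule gives exactly the soft threshold $\delta_t$.

**Lemma 5** *For every rule $d$ and all real $\mu,z$, with $x=\mu+z$,*
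$$|d^{[t]}(x)-\mu|^q\le\min\{|d(x)-\mu|,\;t+|z|\}^q+(|z|-t)_+^q. \tag{9}$$
*Furthermore,*
$$E(|Z|-t)_+^q\le c_qe^{-t^2/2}. \tag{10}$$

*Proof.* The new error $e'=d^{[t]}(x)-\mu$ is the point of $[z-t,z+t]$ nearest to the old error $e=d(x)-\mu$. Thus $|e'|\le t+|z|$, which proves (9) if $|e'|\le|e|$. Otherwise the error has moved either up to $e'=z-t>0$ or down to $e'=z+t<0$. In both cases $|e'|=(|z|-t)_+$.

For (10), integrate $\phi(t+u)\le e^{-t^2/2}\phi(u)$ against $2u^q$ over $u>0$. ∎

*Proof of Proposition 4.* Take $d=0$ and $t=\lambda$ in (9). Since $\min\{u,v\}^q\le u^pv^{q-p}$ for $u,v\ge0$,
$$|\delta_\lambda(\xi+Z)-\xi|^q\le|\xi|^p(\lambda+|Z|)^{q-p}+(|Z|-\lambda)_+^q .$$
Take expectations, using independence, (10) and $e^{-\lambda^2/2}=\eta^p$. This gives (8). As $\eta\to0$ we have $\lambda^{q-p}\to\infty$, and $E(1+|Z|/\lambda)^{q-p}\to1$ by dominated convergence. ∎

## 4 Two and three point priors for small $\eta$

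**Proposition 6** (a) *For every $\eta>0$,*
$$\rho\big((\nu_\eta+\nu_{-\eta})/2\big)\ge2\Phi(-\eta)\,\eta^q.$$

(b) *Let $p<q$ and $\eta_n\to0$, and let $a_n\to\infty$ with $a_n=o(\lambda_n)$. For large $n$, the equations* (5) *have exactly one solution with $\mu\ge1$. It satisfies $\mu\sim\lambda_n\sim(2\log\varepsilon^{-1})^{1/2}$, and for each fixed $\gamma\in(0,1]$,*
$$\rho(F_{\gamma\varepsilon,\mu})\ge(\gamma-o(1))\,\eta_n^p\lambda_n^{q-p}.$$

*Proof.* (a) By convexity, $|u-\eta|^q+|u+\eta|^q\ge2\eta^q$ for all $u$. Both densities $\phi(x\pm\eta)$ are at least $\phi(|x|+\eta)$, whose integral is $2\Phi(-\eta)$.

(b) Drop the index $n$. The equations (5) are equivalent to
$$\varepsilon=e^{-\mu^2/2-a\mu},\qquad h(\mu):=\mu^2+2a\mu-2p\log\mu=\lambda^2 .$$
Once $a\ge p$, the function $h$ is strictly increasing on $[1,\infty)$. Also $h(b\lambda)/\lambda^2\to b^2$ for each $b>0$. So for large $n$ there is a unique root $\mu\ge1$, and $\mu\sim\lambda$. It follows that $2\log\varepsilon^{-1}\sim\mu^2$ and $\varepsilon\mu^q\sim\eta^p\lambda^{q-p}$.

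Put $w=\gamma\varepsilon$. The prior $F_{w,\mu}$ is the average of $G=(1-w)\nu_0+w\nu_\mu$ and its reflection. Being an infimum of linear functions, $\rho$ is concave, so $\rho(F_{w,\mu})\ge\rho(G)$. For any rule $d$,
$$B(d,G)=\int\big\{(1-w)|d(x)|^q\phi(x)+w|d(x)-\mu|^q\phi(x-\mu)\big\}\,dx .$$

Define $s>0$ by $(1-w)s^q=e^{-a/2}$. Then $s\to0$, so we may assume $s<1$. For $x\le\mu+a/2$,
$$w\phi(x-\mu)=\gamma e^{\mu(x-\mu-a)}\phi(x)\le(1-w)s^q\phi(x).$$
At such an $x$, if $|d(x)|\ge s\mu$, the first term of the integrand is at least $w\mu^q\phi(x-\mu)$. If $|d(x)|<s\mu$, the second term is at least $(1-s)^qw\mu^q\phi(x-\mu)$. Integrating over $x\le\mu+a/2$ gives
$$\rho(G)\ge(1-s)^q\,\Phi(a/2)\,w\mu^q\sim\gamma\eta^p\lambda^{q-p}.\qquad∎$$

## 5 Sharpness of the upper bound

### *Leaving out one co-ordinate*

**Proposition 7** *Let $\xi_1,\dots,\xi_n$ be i.i.d. with a law $F$ supported in $[-M,M]$. Then*
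$$R_N^*\ge n\,\rho(F)\,P\{(M,\xi_2,\dots,\xi_n)\in\Theta\}. \tag{11}$$

*Proof.* Let $y=\xi+z$, where $\xi=(\xi_1,\dots,\xi_n)$ and $z\sim N_n(0,I)$ is independent of $\xi$. Let $A_i$ be the event that $\xi$, with its $i$th co-ordinate replaced by $M$, lies in $\Theta$. Each $A_i$ has the probability shown in (11), and each implies $\xi\in\Theta$.

Fix an estimator $\hat\theta$ and condition on $(\xi_j,z_j)_{j\ne i}$. This determines whether $A_i$ occurs, leaves the law of $(\xi_i,y_i)$ unchanged, and makes $\hat\theta_i$ a function of $y_i$ alone. The conditional mean of $|\hat\theta_i-\xi_i|^q$ is therefore at least $\rho(F)$. Hence
$$\sup_{\theta\in\Theta}E_\theta\|\hat\theta-\theta\|_q^q\ge E\big[I\{\xi\in\Theta\}\,\|\hat\theta-\xi\|_q^q\big]\ge\sum_iE\big[I_{A_i}|\hat\theta_i-\xi_i|^q\big]\ge\rho(F)\sum_iP(A_i).\qquad∎$$

### *Proof of Theorem 1*

In each of the four cases, let $nv_n$ be the asserted asymptotic value of $R_N^*$, and let $d$ be the asserted rule. It suffices to show
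$$\text{(U)}\quad\bar B(d,\eta_n)\le(1+o(1))\,v_n,\qquad\qquad\text{(L)}\quad R_N^*/n\ge(1-o(1))\,v_n .$$
Indeed, all three terms of (7) are then $\sim v_n$, and (6) shows that $d$ is asymptotically minimax. The arguments below apply equally along subsequences. Every subsequence has a further one along which $\eta_n$ converges in $[0,\infty]$, so (3) follows in general.

We begin with a bound common to Cases 1 and 2. If $\eta_n\to\eta\in(0,\infty]$, then
$$\liminf_n R_N^*/n\ge\rho(F)\qquad\text{whenever }|F|_p\le\eta. \tag{12}$$
Suppose first that $F$ has compact support and $|F|_p<\eta$, and take $M=|F|_\infty$. For $p<\infty$, the probability in (11) tends to 1 by the law of large numbers. For $p=\infty$, it eventually equals 1. This proves (12) for such $F$. For general $\xi\sim F$, the laws of $(1-1/k)\,\xi\, I\{|\xi|\le k\}$ are of the kind just treated and converge weakly to $F$. Continuity of $\rho$ (Sect. 7.1) then gives (12).

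*Case 1.* The rule $d(x)=x$ has constant risk $c_q$, which gives (U). For $F=N(0,\tau^2)$, the posterior is normal with variance $\tau^2/(1+\tau^2)$. By symmetry and convexity its mean is a Bayes estimate, so $\rho(F)=c_q\{\tau^2/(1+\tau^2)\}^{q/2}$. Letting $\tau\to\infty$ in (12) gives (L).

*Case 2.* Here $v_n=\rho_{p,q}(\eta)$, which is positive by Proposition 6(a), and (L) follows from (12). Proposition 3 gives $\bar B(d,\eta)=v_n$, so for (U) we need only pass from $\eta$ to $\eta_n$.

If $p<\infty$, put $w=\min\{1,(\eta/\eta_n)^p\}$, which tends to 1. For $G\in\mathscr F_p(\eta_n)$, the mixture $wG+(1-w)\nu_0$ lies in $\mathscr F_p(\eta)$. Thus $wB(d,G)\le v_n$, and (U) follows.

If $p=\infty$, then $|d|\le\eta$ almost everywhere, so the risk function of $d$ is continuous. Its maximum over $[-\eta_n,\eta_n]$, which is $\bar B(d,\eta_n)$, therefore tends to $\bar B(d,\eta)$.

*Case 3a.* Since $p\ge q$, we have $B(0,G)=|G|_q^q\le|G|_p^q$, which gives (U). Take $F=(\nu_{\eta_n}+\nu_{-\eta_n})/2$ and $M=\eta_n$. The probability in (11) equals 1, and $\rho(F)\ge(1-o(1))\eta_n^q$ by Proposition 6(a). This proves (L), and shows that these priors are asymptotically least favorable.

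*Case 3b.* Proposition 4 is (U). The priors $F_{\varepsilon,\mu}$ of Proposition 6(b) lie in $\mathscr F_p(\eta_n)$. By (U) and that proposition with $\gamma=1$, they are asymptotically least favorable.

For (L), fix $\gamma\in(0,1)$ and apply (11) with $F=F_{\gamma\varepsilon,\mu}$ and $M=\mu$. Since $r^p=n\varepsilon\mu^p$, the event in (11) is
$$\{1+N\le n\varepsilon\},\qquad N\sim\text{Binomial}(n-1,\gamma\varepsilon).$$
Hypothesis (ii), which is used only here, says that $\lambda_n/r\to0$. Hence $n\varepsilon=(r/\mu)^p\to\infty$. The mean and variance of $N$ are at most $\gamma n\varepsilon$, so for large $n$ Chebyshev's inequality gives
$$P\{1+N>n\varepsilon\}\le\frac{\gamma n\varepsilon}{\{(1-\gamma)n\varepsilon-1\}^2}\to0 .$$
By Proposition 6(b), $R_N^*/n\ge(\gamma-o(1))v_n$. Letting $\gamma\uparrow1$ gives (L). ∎

## 6 Linear estimators

*Proof of Corollary 2.* Let $\hat\theta=Ay+b$. Suppose first that $|A_{ii}|\ge1/2$ for every $i$. Then each co-ordinate of the error is normal with standard deviation at least $1/2$, so the risk is at least $2^{-q}nc_q$.

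Otherwise $|1-A_{ii}|\ge1/2$ for some $i$. Let $e_i$ be the $i$th unit vector. At one of the points $\pm re_i\in\Theta$, the bias of $\hat\theta_i$ has absolute value at least $r/2$. By Jensen's inequality, the risk there is at least $2^{-q}r^q$.

Thus $R_L^*\ge2^{-q}\min\{nc_q,r^q\}$. The two expressions in (4) show that $R_N^*=o(n)$ and $R_N^*=o(r^q)$, respectively. ∎

## 7 Appendix

### *7.1 Weak continuity of $F\mapsto\rho(F)$*

This uses only Lemma 5. Put $\rho^{[t]}(F)=\inf_dB(d^{[t]},F)$. By (9) and (10), for every probability law $F$,
$$\rho(F)\le\rho^{[t]}(F)\le\rho(F)+c_qe^{-t^2/2}.$$
Since the error tends to zero uniformly as $t\to\infty$, it is enough to show that each $\rho^{[t]}$ is continuous.

The risk function of a clipped rule is
$$\mu\mapsto\int|d^{[t]}(x)-\mu|^q\phi(x-\mu)\,dx.$$
The integrand is absolutely continuous in $\mu$. With $z=x-\mu$, both it and its $\mu$-derivative are bounded in absolute value by $(q+|z|)(1+t+|z|)^q\phi(z)$. Let $K_t$ be the integral of this bound. Then, whatever $d$ may be, the risk function takes values in $[0,K_t]$ and is $K_t$-Lipschitz.

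If $F_k\to F$ weakly, the quantile transform provides $\xi_k\sim F_k$ and $\xi\sim F$ with $\xi_k\to\xi$ almost surely. Hence
$$|\rho^{[t]}(F_k)-\rho^{[t]}(F)|\le K_t\,E\min\{1,|\xi_k-\xi|\}\to0 .\qquad∎$$

### *7.2 Uniqueness of the Bayes estimate*

For $q>1$, the function $L_F(x,\cdot)$ is strictly convex. For $q=1$, suppose it has two minimizers. Then its right derivative vanishes at some rational $c$ between them, which means that
$$\int_{\mu\le c}e^{x(\mu-c)-\mu^2/2}\,F(d\mu)=\int_{\mu>c}e^{x(\mu-c)-\mu^2/2}\,F(d\mu).$$
Both sides must then be positive. The left side is non-increasing in $x$ and the right side is strictly increasing, so each rational $c$ accounts for at most one $x$. The minimizer is therefore unique outside a countable set. ∎
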